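# The Shuffle Dimension Characterizes Covariate Balancing for General Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing weights for a general treatment make an observational sample resemble the product of its treatment and covariate marginals, over a class of response functions chosen by the analyst. We determine exactly which classes can be balanced when only overlap is assumed about the assignment. The criterion is the *shuffle dimension*, the size of the largest data set that stays shattered under every permutation of its treatments. For any bounded, symmetric, convex response model that allows an intercept and a pure treatment effect, three statements are equivalent: this dimension is finite at all scales; discrepancy-minimizing weights estimate the dose-response curve uniformly consistently; some estimator does. We also find the rates. Over classes of shuffle dimension $k$, the worst-case imbalance has exact order $n^{-1/(k+2)}$. Up to logarithms, this is the worst-case minimax error for the average response and, when $k\ge2$, for the whole curve. Thus the shuffle dimension, unlike the VC dimension, sets the exponent of the rate. The main tool is a Sauer–Shelah lemma for shuffled samples, proved with hypergraph containers.

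## 1 PRELIMINARIES

An analyst who adjusts for confounding by weighting must decide which functions of the data to balance. For binary treatments the consequences of this choice are well studied. Balancing a ball in a reproducing kernel Hilbert space, or a Donsker class, removes the bias without a model for the assignment [11, 7]. With no restriction on either the response or the assignment, no estimator is uniformly consistent [22].

Martinet [18] extended balancing to treatments of any type. His framework, Covariate Balance via Discrepancy Minimization (CBDM), targets the law under which treatment and covariates are independent. As in [3], that law is approximated by shuffling the observed treatments. He bounds the risk of weighted regression by the remaining imbalance, and proves that the imbalance vanishes for kernel and Lipschitz classes. Rates and limit laws are now available for sieve, distance-covariance and kernel methods [1, 10, 12, 13, 24]. All of these results give sufficient conditions for particular models. They do not say which models can be balanced, or whether another method could succeed where balancing fails.

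**Contributions.** We answer both questions through one combinatorial parameter. Theorem 2 shows that finiteness of the shuffle dimension is necessary and sufficient for balance, and that CBDM is uniformly consistent whenever any estimator is. Theorems 3 and 4 give matching worst-case exponents. For the whole curve we use a discrepancy that is not an integral probability metric, a direction left open in [18]. The upper bounds rest on Theorem 1, which counts the shattered subsets of a shuffled sample.

These results also characterize the classes that obey the law of large numbers uniformly over all products of two measures. Such characterizations were known for a single measure [25] and for all measures [2]. The closest work is by Holzman, Moran and Shlimovich [9]; see also [17, 6]. They assume that the joint law is dominated by the product of its marginals, which is the reverse of overlap. They show that the probabilities of a family of events can then be estimated uniformly exactly when its VC dimension along axis-parallel lines is finite. Their criterion allows any estimator and does not determine when empirical averages converge. We show that it is insufficient for causal estimation under overlap, and that it becomes the right criterion if both dominations hold (Proposition 2).

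**Setting.** We observe $n$ i.i.d. triples $(T_i,X_i,Y_i)$ with law $P$. The treatment $T$ and the covariates $X$ take values in arbitrary standard Borel spaces $\mathcal T$ and $\mathcal X$. The outcome is $Y=Y(T)\in[-1,1]$. Write $Z=(T,X)$, $\tau(Z)=\mathbb E[Y\mid Z]$ and $Q=P_T\otimes P_X$.

**Assumption 1 (Ignorability and Overlap).** $Y(t)$ is independent of $T$ given $X$ for each $t$, and $Q\le W_0P_{T,X}$ for a fixed $W_0>1$.

This is the overlap condition of [18]. The dose-response curve, its average, and the risk of a curve $g$ are
$$\mu(t)=\int\tau(t,x)\,dP_X(x),\qquad \bar\mu=\int\mu\,dP_T,\qquad \mathcal R(g)=\int(\mu-g)^2\,dP_T .$$

Let $\mathcal F$ be a countable class of measurable functions $\mathcal T\times\mathcal X\to[-1,1]$. Let $\bar{\mathcal F}$ consist of the finite combinations $\sum_j a_jf_j$ with $f_j\in\mathcal F$ and $\sum_j|a_j|\le1$, together with the pointwise limits of sequences of them. Balancing $\mathcal F$ is the same as balancing $\bar{\mathcal F}$. The statistical model $\mathcal P(\mathcal F)$ contains all laws that satisfy Assumption 1 and have $\tau\in\bar{\mathcal F}$.

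**Additional Notations.** We write $\nu f=\int f\,d\nu$ and $\mathrm{IPM}_{\mathcal H}(\nu,\nu')=\sup_{h\in\mathcal H}|\nu h-\nu'h|$. The weighted sample is $\hat P^w=\sum_iw_i\delta_{Z_i}$, and $\hat Q=\hat P_T\otimes\hat P_X$ is the product of the empirical marginals. With independent random signs $\xi_i$, put
$$r_n(\mathcal H)=\sup_{\nu,\nu'}\ \mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\xi_ih(Z_i)\Big|,\qquad Z_i\ \text{i.i.d. from }\nu\otimes\nu' .$$
A *matching* is a set of cells of a grid, no two in the same row or column. Minimizers are chosen measurably, and regression classes are assumed pointwise separable. Constants $c,C>0$ depend only on the parameters $k,W_0,W,\lambda$ that appear below.

## 2 SHUFFLE DIMENSION

We first recall the weights. Fix a cap $W>W_0$ and a penalty $\lambda\ge0$. Call $w$ *feasible* if $0\le w_i\le W/n$ and $\sum_iw_i=1$.

**Definition 1 (CBDM [18]).** The CBDM weights for a class $\mathcal H$ minimize
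$$\mathrm{IPM}^2_{\mathcal H}(\hat P^w,\hat Q)+\lambda\|w\|_2^2$$
over feasible $w$. Given a class $\mathcal G$ of curves $\mathcal T\to[-1,1]$, the CBDM estimator has two steps.

- **Step 1:** Compute the weights for $\mathcal H=\{fg,\ g^2: f\in\mathcal F,\ g\in\mathcal G\}$.
- **Step 2:** Return $\hat g\in\mathcal G$ minimizing $\sum_iw_i(Y_i-g(T_i))^2$ to within $1/n$.

To estimate $\mu$ itself, no separate model for the curve is needed. Set aside the covariates $X_1',\dots,X_{n_0}'$ of $n_0=\lfloor n/2\rfloor$ units, and run both steps on the other units with
$$\hat{\mathcal G}=\Big\{t\mapsto\frac1{n_0}\sum_{j}f(t,X'_j):\ f\in\bar{\mathcal F}\Big\}.\tag{1}$$

Points $z_1,\dots,z_k$ are *$\gamma$-shattered* by $\mathcal F$ if there are levels $u_i$ such that, for each $\epsilon\in\{\pm1\}^k$, some $f\in\mathcal F$ has $\epsilon_i(f(z_i)-u_i)\ge\gamma$ for all $i$. The largest such $k$ is the fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal F)$.

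**Definition 2 (Shuffle Dimension).** For $\gamma>0$, $\mathrm{sd}_\gamma(\mathcal F)$ is the supremum of the integers $k$ for which there are $t_1,\dots,t_k$ and $x_1,\dots,x_k$, repetitions allowed, such that
$$(t_{\sigma(1)},x_1),\dots,(t_{\sigma(k)},x_k)\ \text{ are $\gamma$-shattered for every permutation }\sigma .$$
We also put $\mathrm{sd}(\mathcal F)=\sup_{\gamma>0}\mathrm{sd}_\gamma(\mathcal F)$.

In words, however the $k$ treatments are dealt to the $k$ units, the model can fit any pattern of responses.

Let $\mathrm{ld}_\gamma(\mathcal F)$ be the largest size of a $\gamma$-shattered set whose points share one treatment or share one covariate value. This is a scale-sensitive form of the linear VC dimension of [9]. Shuffling does not change such a set, so
$$\mathrm{ld}_\gamma\le\mathrm{sd}_\gamma\le\mathrm{fat}_\gamma .$$

## 3 SPECIAL CASES

The following examples show that both gaps can be infinite, and that this happens only with infinitely many treatment values. Proofs of the numbered results are in the appendix.

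### 3.1 Finitely Many Treatments

By the pigeonhole principle, $\mathrm{fat}_\gamma\le|\mathcal T|\,\mathrm{ld}_\gamma$. For a binary treatment the three dimensions therefore agree within a factor of two.

### 3.2 Shape Constraints

**Proposition 1.** *Let $\mathcal T\subset\mathbb R$ and let $\mathcal F$ be $\{0,1\}$-valued.*

*(a) Suppose that each $f$ is nondecreasing in $t$, and that $\{f(t,\cdot):f\in\mathcal F\}$ has VC dimension at most $v$ for each $t$. Then $\mathrm{sd}(\mathcal F)\le2v+1$.*

*(b) If $\mathcal X\subset\mathbb R$ and $\mathcal F$ consists of indicators of convex sets, then $\mathrm{sd}(\mathcal F)\le4$.*

Part (a) covers models in which the set of responders grows with the dose and is a half-space of covariates at each dose. No smoothness in the dose is required. Part (b) covers quasi-concave response surfaces, which are mixtures of the indicators of their upper level sets. In both cases the VC dimension can be infinite: upper sets in the plane shatter any antichain, and convex sets shatter any finite subset of a circle.

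### 3.3 Hidden Matchings

Let $\mathcal F$ consist of the indicators of finite matchings in $\mathbb N^2$. Then $\mathrm{ld}_{1/2}=1$ and $\mathrm{sd}_{1/2}=\infty$. Here each type of patient responds to one tailored treatment, and the tailoring is unknown.

Suppose that there are many types, that half of the patients receive their tailored treatment, and that the rest receive a random one. Overlap holds with $W_0=2$. Half of the patients respond, yet the dose-response curve is almost zero. Until types or treatments repeat, the data look like a randomized experiment with a success rate of one half.

## 4 THEORY

### 4.1 A Counting Bound

A class of VC dimension $k$ shatters $O(n^k)$ subsets of any $n$ points. A class of shuffle dimension $k$ may shatter all $2^n$ subsets of a badly placed sample. It cannot do so when the covariates are drawn independently of the treatments.

**Theorem 1.** *Let $k\ge1$ and $\mathrm{sd}_\gamma(\mathcal F)\le k$. Let $t_1,\dots,t_n$ be arbitrary and let $X_1,\dots,X_n$ be i.i.d. The expected number of sets $I\subset\{1,\dots,n\}$ for which $(t_i,X_i)_{i\in I}$ is $\gamma$-shattered is at most*
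$$\exp\big(C_k\,n^{(k+1)/(k+2)}\big).$$

The theorem has a purely combinatorial consequence. Let $s\ge2$, and let $\Pi$ be a set of permutations of $m$ symbols. Suppose that there are no $s$-sets $I,J$ such that all $s!$ bijections $I\to J$ extend to members of $\Pi$. Then
$$|\Pi|\le C_s^m\,m^{(1-1/s)m}.$$
To see this, let $\mathcal F$ consist of the indicators of subsets of the graphs of members of $\Pi$, and draw $n=\lceil m^{1+1/s}\rceil$ uniform cells. The expected number of shattered $m$-sets is at least $|\Pi|(n/e)^m/m^{2m}$, and Theorem 1 applies with $k=s-1$. The case $s=2$ is Cibulka's bound for reverse-free sets of permutations [5].

### 4.2 Characterization

**Theorem 2.** *For every class $\mathcal F$, statements (a)–(c) are equivalent. If $\mathcal F$ contains the constant $1$ and a nonconstant function of $t$ alone, all five statements are equivalent.*

*(a) $\mathrm{sd}_\gamma(\mathcal F)<\infty$ for every $\gamma>0$.*

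*(b) $r_n(\mathcal F)\to0$; that is, $\mathcal F$ obeys the law of large numbers uniformly over product measures.*

*(c) The CBDM weights for $\mathcal F$ satisfy $\sup_{P\in\mathcal P(\mathcal F)}\mathbb E\,\mathrm{IPM}_{\mathcal F}(\hat P^w,Q)\to0$.*

*(d) The CBDM estimator with the class (1) satisfies $\sup_{P\in\mathcal P(\mathcal F)}\mathbb E\,\mathcal R(\hat g)\to0$.*

*(e) Some sequence of estimators satisfies $\sup_{P\in\mathcal P(\mathcal F)}\mathbb E\,\mathcal R(\hat\mu_n)\to0$.*

The estimators in (e) may use the outcomes in any way. Outcome regression and doubly robust methods therefore cannot enlarge the family of models on which uniform consistency is possible.

Some extra hypothesis is needed for (e) to imply (a). If all members of $\mathcal F$ depend on $x$ alone, then $\mu\equiv\mathbb EY$ can be estimated however large $\mathcal F$ is.

**Proposition 2.** *Keep the extra hypothesis of Theorem 2, and restrict $\mathcal P(\mathcal F)$ to laws that also satisfy $P_{T,X}\le W_0Q$. Then a uniformly consistent estimator exists if and only if $\mathrm{ld}_\gamma(\mathcal F)<\infty$ for every $\gamma>0$.*

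So for general treatments, an upper bound on the generalized propensity score changes which models can be learned.

### 4.3 Optimal Rates

To estimate the whole curve at the best rate, we require tighter balance of $fg$ when $g$ is small. We do this with a quadratic offset, an idea taken from [16]. The *offset weights* minimize
$$\mathrm{disc}(w)=\sup_{f\in\bar{\mathcal F}\cup\hat{\mathcal G},\ g\in\hat{\mathcal G}}\Big\{\big|(\hat P^w-\hat Q)(fg)\big|-\tfrac1{16}\hat P_Tg^2\Big\}\tag{2}$$
over feasible $w$. This is a convex program that uses neither the outcomes nor the value of the dimension.

**Theorem 3.** *Let $k\ge1$, $\mathrm{sd}(\mathcal F)\le k$ and $n\ge4$. The following bounds hold for every $P\in\mathcal P(\mathcal F)$.*

*(a) The CBDM weights for $\mathcal F$ satisfy*
$$\mathbb E\,\mathrm{IPM}_{\mathcal F}(\hat P^w,Q)+\mathbb E\Big|\sum_iw_iY_i-\bar\mu\Big|\le Cn^{-1/(k+2)}.$$

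*(b) For any $\mathcal G$, the CBDM estimator satisfies*
$$\mathbb E\,\mathcal R(\hat g)\le\inf_{g\in\mathcal G}\mathcal R(g)+C\big(n^{-1/(k+2)}+r_n(\mathcal G)\big).$$

*(c) Step 2 with the offset weights and the class (1) gives*
$$\mathbb E\,\mathcal R(\hat g)\le C\big(n^{-2/(k+2)}+n^{-1/2}\log n\big).$$

**Theorem 4.** *For each $k\ge1$ there is a class $\mathcal F$ with $\mathrm{sd}(\mathcal F)\le k$ such that the following hold for all large $n$.*

*(a) For some product law $P_{T,X}=Q$,*
$$\mathbb E\inf_{\|w\|_\infty\le W/n}\mathrm{IPM}_{\mathcal F}(\hat P^w,Q)\ge cn^{-1/(k+2)}.$$

*(b) All estimators $\hat m$ of $\bar\mu$ and $\hat\mu$ of $\mu$ satisfy*
$$\sup_{P\in\mathcal P(\mathcal F)}\mathbb E|\hat m-\bar\mu|\ge\frac{c\,n^{-1/(k+2)}}{\log^2n},\qquad\sup_{P\in\mathcal P(\mathcal F)}\mathbb E\,\mathcal R(\hat\mu)\ge\frac{c\,n^{-2/(k+2)}}{\log^4n}.$$
*The first bound also holds for the excess risk of any rule that selects a curve from $\mathcal G=\{-1,+1\}$.*

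The lower bounds hold even with noiseless outcomes. They concern the worst class of a given dimension, and particular classes can be easier.

## 5 CONCLUSION

Under overlap alone, the shuffle dimension decides whether a dose-response curve can be learned. When it can, weights computed without the outcomes suffice, and they attain the optimal worst-case exponent for the average response and, for $k\ge2$, for the curve.

Two quantitative gaps remain. The bounds against arbitrary estimators match only up to logarithms. For $k=1$, we place the worst-case risk for the curve only between $n^{-2/3}$ and $n^{-1/2}$, again up to logarithms. We have also not studied computation, whose cost depends on how hard it is to optimize over $\mathcal F$.

# Appendix

We freely use symmetrization, contraction, the sub-Gaussian maximal inequality, and the inequalities of Dudley and Sudakov [15].

## A Proof Of Proposition 1

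(a) Suppose that $t_1\le\dots\le t_{2v+2}$ and $x_1,\dots,x_{2v+2}$ are shattered under every shuffle. Let $B$ be any set of $v+1$ units. Give them the $v+1$ lowest doses, and choose $f$ equal to $1$ on these units and $0$ on the others. By monotonicity, $f(t_{v+1},x_i)=1$ exactly when $i\in B$. The intersection $B\cap\{1,\dots,v+1\}$ can be any subset. Hence $x_1,\dots,x_{v+1}$ are shattered at the dose $t_{v+1}$, a contradiction. Larger samples are excluded too, since any equally many of their treatments and units are again shattered under every shuffle.

(b) Sort five treatments and five covariate values. The points $(t_1,x_1),(t_2,x_4),(t_4,x_2),(t_5,x_5)$ lie in the four closed quadrants around $(t_3,x_3)$. Their convex hull therefore contains $(t_3,x_3)$, so this shuffle is not shattered. ∎

## B Proof Of Theorem 1

Let $H$ be a family of $s$-subsets of a finite set $V$. A set is *independent* if it contains no member of $H$. Let $\Delta_\ell(H)$ be the largest number of members that contain a common $\ell$-set. We use the container lemma in the following form; see also [23].

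**Lemma 1 ([4, Proposition 3.1]).** *For all $s$ and $K$ there is $\delta>0$ with the following property. Suppose that $H$ is nonempty, $p\in(0,1)$, and*
$$\Delta_\ell(H)\le Kp^{\ell-1}|H|/|V|\qquad(1\le\ell\le s).$$
*Then each independent set $I$ has a subset $S$ with $|S|\le s\lceil p|V|\rceil$ and $I\subset S\cup V_S$. Here $V_S\subset V$ depends only on $S$, and $|V_S|\le(1-\delta)|V|$.*

In the next two lemmas, $s\ge2$ and $H$ is a family of $s$-element matchings of the $n\times n$ grid such that **every $s\times s$ subgrid contains a member of $H$**. Put $\rho_0=n^{-1/(s+1)}$.

We first find an evenly spread subfamily of $H$ inside any dense set of cells, and then iterate Lemma 1. This general plan follows Morris and Saxton [20]. The specific step is to sample rows and columns at very different rates, which works because the members of $H$ are matchings.

**Lemma 2.** *Let $n$ be large in terms of $s$, and let $A$ be a set of $\rho n^2$ cells with $\rho\ge\rho_0$. There are $p\in(0,1)$ with $p|A|\le C_s\rho^{-s}$ and a nonempty $H'\subset H$, all of whose members lie in $A$, such that*
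$$\Delta_\ell(H')\le2^{s+1}p^{\ell-1}|H'|/|A|\qquad(1\le\ell\le s).$$

*Proof.* Put $b=4(4s/\rho)^s$. Since $|A|/b\ge n/C_s$, we can choose $p<1$ with $1/p$ an integer and $b\le p|A|\le2b$.

Among the members of $H$ inside $A$, take a maximal subfamily $H'$ with $\Delta_\ell(H')\le p^{\ell-s}$ for all $1\le\ell\le s$. Call an $\ell$-set *saturated* if it lies in exactly $p^{\ell-s}$ members of $H'$. Saturated sets are matchings, and there are at most $\binom s\ell|H'|p^{s-\ell}$ of size $\ell$. Every member of $H$ inside $A$ contains a saturated set. Indeed, a member of $H'$ is itself saturated, and for any other member the claim follows from maximality.

Keep each row with probability $\alpha=4s/(\rho n)$ and each column with probability $\beta=p/\alpha$, all independently. Note that $\beta n=p|A|/(4s)\le C_sn^{s/(s+1)}$, so $\alpha,\beta\le1$ for large $n$. A matching of size $\ell$ survives with probability $p^\ell$. On average, therefore, $p|A|$ cells of $A$ survive, and at most $2^s|H'|p^s$ saturated sets survive.

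Delete one cell from each surviving saturated set. The remaining cells of $A$ contain no member of $H$, and hence no complete $s\times s$ subgrid. We count them as in [14]. Suppose that $a$ rows and $a'$ columns were kept, and that kept column $j$ has $d_j$ remaining cells. Then $\sum_j\binom{d_j}s\le(s-1)\binom as$. Since $d\le s-1+\binom ds$, the number of remaining cells is at most $(s-1)a'+(s-1)\binom as$. The expectation of this bound is at most
$$s\beta n+(\alpha n)^s=p|A|/4+b/4\le p|A|/2 .$$
Thus $p|A|-2^s|H'|p^s\le p|A|/2$, that is, $|H'|\ge2^{-s-1}p^{1-s}|A|$. Combine this with $\Delta_\ell(H')\le p^{\ell-s}$. ∎

**Lemma 3.** *We have $\sum_I(e/n)^{|I|}\le\exp(C_sn^{s/(s+1)})$, where $I$ ranges over the independent sets of $H$.*

*Proof.* Let $\Phi(A)$ be the sum restricted to $I\subset A$. We always have $\Phi(A)\le\exp(e|A|/n)$, so we may assume that $n$ is large.

Let $|A|=\rho n^2$ with $y=\rho/\rho_0\ge1$. Apply Lemma 1 to the family from Lemma 2, on the ground set $A$. The map $I\mapsto(S,I\setminus S)$ is injective, so with $b'=C_s\rho^{-s}$,
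$$\Phi(A)\le\Big(\sum_{S\subset A,\ |S|\le b'}(e/n)^{|S|}\Big)\max_{|A'|\le(1-\delta)|A|}\Phi(A').$$
Put $u=y^{s+1}=n\rho^{s+1}\ge1$. The first factor is at most
$$u^{b'}\Big(1+\frac e{nu}\Big)^{|A|}\le\exp\big(b'\log u+e\rho^{-s}\big)\le\exp\big(C_s\rho_0^{-s}/y\big),$$
where the last step uses $y^{-s}\log y\le1/y$.

Start from the whole grid and repeat until the density falls below $\rho_0$. The values of $y$ decrease geometrically and remain at least $1$, so their reciprocals sum to at most $1/\delta$. The final set has $\Phi\le\exp(e\rho_0n)$. Since $\rho_0n=\rho_0^{-s}=n^{s/(s+1)}$, the lemma follows. ∎

**Proof of Theorem 1.** Put $s=k+1$. Condition on the covariates and attach the point $(t_i,X_j)$ to cell $(i,j)$. Let $H$ consist of the $s$-element matchings that are not $\gamma$-shattered. Every $s\times s$ subgrid contains one, because $\mathrm{sd}_\gamma<s$. Shattered matchings are independent in $H$.

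For an independent uniform permutation $\sigma$, the sample $(t_i,X_{\sigma(i)})_i$ has the same law as the original one. A given matching of size $j$ lies in the graph of $\sigma$ with probability $(n-j)!/n!\le(e/n)^j$. Sum over the shattered matchings and apply Lemma 3. ∎

## C Proof Of Theorem 2

The Mendelson–Vershynin theorem [19, Theorem 1] states that a class bounded by $1$ has $L^2$ covering number at most $(2/\varepsilon)^{K\,\mathrm{fat}_{c_0\varepsilon}}$ at radius $\varepsilon\in(0,1)$, under any probability measure. The constants $K,c_0$ are absolute. Consequently, if $D$ is the largest size of a $c_0\varepsilon$-shattered subset of $z_1,\dots,z_n$, then
$$\mathbb E_\xi\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\xi_if(z_i)\Big|\le\varepsilon+C\sqrt{(1+D)\log(2/\varepsilon)/n}.\tag{3}$$

### Sufficiency

Let $Q_m$ denote the empirical measure of $m$ independent draws from $Q$.

**Lemma 4.** *Let $\Psi(\nu)=\sup_h\{|(\nu-Q)h|-\mathrm{pen}(h)\}$, where $|h|\le1$, $\mathrm{pen}\ge0$ and $\Psi\ge0$. For $n\ge2$ put $\psi_n=\max_{n/(3W)\le m\le n}\mathbb E\Psi(Q_m)$. Then $\mathbb E\Psi(\hat Q)\le\psi_n+2/n$. Moreover, there are random feasible weights $v$ with $\mathbb E\Psi(\hat P^v)\le\psi_n+2e^{-cn}$.*

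*Proof.* The functional $\Psi$ is convex and at most $2$ on probability measures. The pairs $(T_i,X_i)$ carry mass $1/n$ in $\hat Q$. As in [8], the uniform measure on the other pairs is the average, over permutations $\pi$, of the empirical measures of $(T_{\pi(2l-1)},X_{\pi(2l)})_{l\le n/2}$. Each of these is distributed as $Q_{\lfloor n/2\rfloor}$. Jensen's inequality gives the first claim.

Next, accept unit $i$ with probability $W_0^{-1}(dQ/dP_{T,X})(Z_i)$. The number $N$ of accepted units is binomial with mean $n/W_0$, and given $N$ they are i.i.d. from $Q$. If $N\ge n/W$, let $v$ be uniform on them. Otherwise, an event of probability at most $e^{-cn}$, let $v$ be uniform on all units. ∎

**Lemma 5.** *For a class $\mathcal H$ bounded by $1$, the CBDM weights satisfy*
$$\mathbb E\,\mathrm{IPM}_{\mathcal H}(\hat P^w,Q)\le C\big(r_n(\mathcal H)+n^{-1/2}\big).$$
*For $P\in\mathcal P(\mathcal F)$, the CBDM estimator satisfies*
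$$\mathbb E\mathcal R(\hat g)\le\inf_{\mathcal G}\mathcal R+C\big(r_n(\mathcal F)+r_n(\mathcal G)+n^{-1/2}\big).$$

*Proof.* Compare the objective at $w$ and at $v$. The triangle inequality gives
$$\mathrm{IPM}_{\mathcal H}(\hat P^w,Q)\le\mathrm{IPM}_{\mathcal H}(\hat P^v,Q)+2\,\mathrm{IPM}_{\mathcal H}(\hat Q,Q)+\sqrt{\lambda W/n}.$$
By Jensen's inequality, $mr_m$ is nondecreasing in $m$. Symmetrization and Lemma 4 now prove the first claim.

The second claim follows the argument of [18, Theorem 1]. Up to terms that do not depend on $g$, the risk is $Q(g^2-2\tau g)$ and the criterion in Step 2 is $\sum_iw_i(g(T_i)^2-2Y_ig(T_i))$. They differ by at most $3\,\mathrm{IPM}_{\mathcal H}(\hat P^w,Q)+2E$, where
$$E=\sup_{g\in\mathcal G}\Big|\sum_iw_i(Y_i-\tau(Z_i))g(T_i)\Big|.\tag{4}$$
The weights are capped and do not use the outcomes. Symmetrization and contraction, conditionally on the $Z_i$, therefore give $\mathbb EE\le Cr_n(\mathcal G)$. Finally, contraction and the identity $4fg=(f+g)^2-(f-g)^2$ give $r_n(\mathcal H)\le C(r_n(\mathcal F)+r_n(\mathcal G))$. ∎

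**(a) implies (b).** Fix $\varepsilon$. A shattered set of size $D$ has $2^D$ shattered subsets. Theorem 1 and Jensen's inequality thus give $\mathbb ED=o(n)$, uniformly over product measures. By (3), $\limsup_n r_n(\mathcal F)\le\varepsilon$.

**(b) implies (c), (d) and (e).** Statement (c) follows from Lemma 5. Let $\ell_n\le r_n(\mathcal F)$ be the supremum defining $r_n(\mathcal F)$, restricted to products in which one factor is a point mass. By convexity, $r_n(\hat{\mathcal G})\le\ell_n$. The curve
$$g^*=n_0^{-1}\sum_j\tau(\cdot,X'_j)$$
lies in $\hat{\mathcal G}$ and has $\mathbb E\mathcal R(g^*)\le1/n_0$. Lemma 5, applied conditionally on the $X'_j$, gives (d). Statement (d) implies (e).

### Necessity

The next lemma produces a response function that is large on a sample and almost zero under the law from which the sample was drawn.

**Lemma 6.** *Suppose that $\mathrm{sd}_\gamma(\mathcal F)=\infty$, and fix integers $M,L\ge1$. There is an $N\times N$ grid of treatments and covariate values, with uniform law $\bar Q$, on which one can construct an i.i.d. sample of $M$ cells, an event $\mathcal E$ and a random $h\in\bar{\mathcal F}$ such that:*

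- *$\mathbb P(\mathcal E)\ge1/2$ and $\mathbb E\,\bar Qh^2\le1/L$;*
- *given $\mathcal E$, the sample is a uniformly random matching of size $M$, and $h=\gamma$ on it.*

*Proof.* We first note an interpolation property. If $j$ points are $\gamma$-shattered, then every vector in $[-\gamma,\gamma]^j$ is the restriction of a member of $\bar{\mathcal F}$. Indeed, the symmetric convex hull of the $2^j$ shattering vectors has support function at least $\gamma\|\cdot\|_1$, so it contains that cube.

Take a sample of size $N\ge2(LM)^2$ that is $\gamma$-shattered under every shuffle, and form its grid. Draw $L$ groups of $M$ i.i.d. cells. Let $\mathcal E$ be the event that all their row indices are distinct and all their column indices are distinct. Then $\mathbb P(\mathcal E)\ge1/2$.

On $\mathcal E$ the $LM$ points are shattered. For $\epsilon\in\{\pm1\}^L$, choose $f_\epsilon\in\bar{\mathcal F}$ equal to $\gamma\epsilon_l$ on group $l$ for each $l$. Averaging over uniform signs, put $h_l=\mathbb E_\epsilon[\epsilon_lf_\epsilon]\in\bar{\mathcal F}$. Then $h_l=\gamma$ on group $l$, and Bessel's inequality gives $\sum_lh_l^2\le1$ everywhere. Off $\mathcal E$, put $h_l=0$. Return group $l$ and $h_l$ for a uniformly chosen $l$. ∎

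**(c) implies (a).** Suppose that $\mathrm{sd}_\gamma=\infty$. Apply Lemma 6 with $M=n$ and take $P_{T,X}=\bar Q$. Any weights that sum to one have expected imbalance at least $\gamma/2-L^{-1/2}$. As $L$ is arbitrary, (c) fails.

**Lemma 7.** *If $\mathrm{ld}_\gamma<\infty$ for all $\gamma$, then $\ell_M\to0$. If $\hat\nu,\hat\nu'$ are the empirical measures of independent samples of size $M$ from $\nu,\nu'$, then*
$$\mathbb E\sup_{f\in\bar{\mathcal F}}|(\hat\nu\otimes\hat\nu'-\nu\otimes\nu')f^2|\le16\,\ell_M .$$

*Proof.* The first claim follows from (3). For the second, write the difference as $(\hat\nu-\nu)\otimes\hat\nu'+\nu\otimes(\hat\nu'-\nu')$. Each term is an average of empirical processes in which one coordinate is fixed. Move the supremum inside the average. Symmetrization and contraction bound each term by $8\ell_M$. ∎

**(e) implies (a).** Suppose that (a) fails. Fix $n$ and an estimator $\hat\mu$, and let $R$ be its maximal risk. We bound $R$ below by a positive constant that does not depend on $n$. All outcomes in this proof take the values $\pm1$. Changing their conditional mean from $\tau$ to $\tau'$ changes the law of the data by at most $n\mathbb E|\tau-\tau'|/2$ in total variation.

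We use the following comparison. Let $P^0$ be a random member and $P^1$ a fixed member of $\mathcal P(\mathcal F)$, with curves $\mu^0$ and $\mu^1$. Suppose that their treatment marginals are at least $\nu/2$ for a fixed probability measure $\nu$. Suppose also that the two laws of the data are within $1/2$ in total variation. In $L^2(\nu)$ we have $\|\hat\mu\|^2+\|\hat\mu-\mu^1\|^2\ge\|\mu^1\|^2/2$. Integrating against the minimum of the two laws gives
$$6R\ge\tfrac14\|\mu^1\|^2-2\,\mathbb E\|\mu^0\|^2.\tag{5}$$

*Case 1: for some $\gamma$, arbitrarily large $\gamma$-shattered sets share a covariate value.* Fix $X$ at such a value and make $T$ uniform on $2n$ shattered treatments. Give them independent random responses $\pm\gamma$, using the interpolation property. At least half of the treatments are unobserved, so $R\ge\gamma^2/2$.

*Case 2: for some $\gamma$, arbitrarily large $\gamma$-shattered sets share a treatment.* We adapt the idea of [22]. The added difficulty is that the model may tie the responses at different treatments together.

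Let $g_0\in\mathcal F$ be the nonconstant function of $t$. There is $\kappa\in(0,1]$ such that each $t_1$ has a partner $t_0$ with $|g_0(t_0)-g_0(t_1)|\ge\kappa$. Combinations of $g_0$ and $1$ in $\bar{\mathcal F}$ then take any two values in $[-\kappa/5,\kappa/5]$ at $t_0,t_1$. Fix $a\in(0,\kappa/5]$ with $(1+a)/(1-a)\le W_0$.

Choose $\eta$ small, then $M$ large, then $N$ large. Let $(t_1,x_j)_{j\le N}$ be $\gamma$-shattered. For $\epsilon\in\{\pm1\}^N$ choose $f_\epsilon\in\bar{\mathcal F}$ with $f_\epsilon(t_1,x_j)=\gamma\epsilon_j$ and $f_{-\epsilon}=-f_\epsilon$. For uniform $\epsilon$, put $c_j=\mathbb E[\epsilon_jf_\epsilon(t_0,x_j)]$. By the pigeonhole principle, there are $c_*\in[-1,1]$ and a set $B$ of at least $M/\eta^2$ indices with $|c_j-c_*|\le\eta$.

For an $M$-subset $J$ of $B$, let $\tau_\epsilon=\mathbb E[f_\epsilon\mid\epsilon_J]\in\bar{\mathcal F}$. Consider the Walsh expansion of $\epsilon\mapsto f_\epsilon(t_0,x_j)$. It has no constant term, so every term except $c_j\epsilon_j$ involves an index other than $j$. If $J$ is uniform among the $M$-subsets containing $j$, such a term survives the conditioning with probability at most $M/|B|\le\eta^2$. By Parseval's identity, some $J$ therefore satisfies
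$$\frac1M\sum_{j\in J}\mathbb E\big(\tau_\epsilon(t_0,x_j)-c_j\epsilon_j\big)^2\le\eta^2 .$$

Fix this $J$ and define $P^0$ as follows. The covariate is uniform on $\{x_j:j\in J\}$. Given $x_j$, the treatment is $t_1$ with probability $(1+a\epsilon_j)/2$ and $t_0$ otherwise. The response function is $\tau_\epsilon$. Overlap holds by the choice of $a$. With $\nu$ uniform on $\{t_0,t_1\}$, we have $\mathbb E\|\mu^0\|^2\le2/M+2\eta^2$.

Replacing $\tau_\epsilon(t_0,x_j)$ by $c_*\epsilon_j$ changes the law of the data by at most $n\eta$. With probability at least $1-n^2/M$ the sampled covariates are distinct. Given such covariates, averaging over $\epsilon$ leaves independent units with
$$\mathbb P(T=t_1,Y=y)=\frac{1+ya\gamma}4,\qquad\mathbb P(T=t_0,Y=y)=\frac{1-yac_*}4 .$$
This is the law of a randomized experiment $P^1\in\mathcal P(\mathcal F)$ with responses $a\gamma$ and $-ac_*$. Since $\|\mu^1\|^2\ge a^2\gamma^2/2$, (5) gives $R\ge a^2\gamma^2/50$ for small $\eta$ and large $M$.

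*Case 3: $\mathrm{ld}$ is finite at every scale, but $\mathrm{sd}_\gamma=\infty$ for some $\gamma$.* Apply Lemma 6, and let $Q'$ be the product of the empirical marginals of its sample. Lemma 7 gives
$$\mathbb E[Q'h^2\mid\mathcal E]\le2/L+32\ell_M\le\eta^2$$
for large $L$ and $M$. Condition further on the sets of rows and columns that the sample occupies, choosing sets for which this bound persists. Now $Q'$ is the uniform law on a fixed $M\times M$ grid, and the sample is a uniform perfect matching $\Sigma$ of that grid. Moreover, $h=\gamma$ on $\Sigma$ and $\mathbb E\,Q'h^2\le\eta^2$.

Put $a=1-1/W_0$. Define $P^0$ by
$$P^0_{T,X}=(1-a)Q'+a\,\mathrm{Unif}(\Sigma),\qquad\tau=h .$$
The product of its marginals is $Q'$, so overlap holds. With $\nu$ the treatment marginal of $Q'$, we have $\mathbb E\|\mu^0\|^2\le\eta^2$.

Replace the response by $0$ for units drawn from the first component. This changes the law of the data by at most $n\eta$. Next replace the draws from $\mathrm{Unif}(\Sigma)$ by independent draws from $Q'$, keeping their response $\gamma$. This costs at most $2n^2/M$, because both kinds of draws form a uniform matching when no row or column repeats. What remains is a sample from the law $P^1$ with $P^1_{T,X}=Q'$ and $\tau\equiv a\gamma$. By (5), $R\ge a^2\gamma^2/25$ for small $\eta$ and large $M$. ∎

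### Proof of Proposition 2

The laws in Cases 1 and 2 satisfy both dominations, which proves necessity.

For sufficiency we use a net built on an empirical grid, an approach in the spirit of [9]. Form an $M\times M$ grid from the treatments of $M$ units and the covariates of $M$ others. Choose an $\eta$-net $\mathcal F_0\subset\bar{\mathcal F}$ for the maximum norm on this grid, of size at most $(3/\eta)^{M^2}$. By Lemma 7, the net point $\tau'$ nearest to $\tau$ has $\mathbb E\,Q(\tau-\tau')^2\le\eta^2+64\ell_M$.

On the remaining units, run the CBDM estimator with $\mathcal F_0$ in Step 1 and with the class (1). The comparison of the two criteria in Lemma 5 gains the term $2(\hat P^w+Q)|\tau-\tau'|$. Since $P_{T,X}\le W_0Q$, its expectation is at most $2(WW_0+1)(\eta^2+64\ell_M)^{1/2}$. All other terms tend to zero uniformly as $n\to\infty$. Let $M\to\infty$ and $\eta\to0$ slowly enough. ∎

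## D Proof Of Theorem 3

Put $s=k+1$ and $\vartheta=s/(s+1)$.

**Lemma 8.** *If $\mathrm{sd}(\mathcal F)\le k$, then for fixed $t_i$ and i.i.d. $X_i$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\xi_if(t_i,X_i)\Big|\le Cn^{\vartheta}.$$
*In particular, $r_n(\mathcal F)\le Cn^{-1/(k+2)}$.*

*Proof.* Write $f=-1+\int_{-1}^1\mathbf 1\{f>u\}\,du$. For each $u$, the class of indicators $\mathbf 1\{f>u\}$ has shuffle dimension at most $k$. This is because a shattering involves finitely many functions and so holds with a positive margin. We may therefore assume that $\mathcal F$ is $\{0,1\}$-valued.

Pajor's lemma [21] says that the number of patterns of such a class on a finite set is at most the number of subsets that it shatters. By Theorem 1, the expected number of patterns on any fixed set of at most $m$ indices is at most $e^{Cm^\vartheta}$.

Let $M(\varepsilon)$ be the largest number of functions that pairwise differ on more than $\varepsilon n$ sample points, and take such a family. Draw $m$ indices uniformly with replacement. Two members agree on all of them with probability at most $e^{-\varepsilon m}$. The number of patterns of the family on these indices is $\sum_f1/\#\{f':f'\text{ agrees with }f\}$. By Jensen's inequality, its conditional mean is at least $M(\varepsilon)/(1+M(\varepsilon)e^{-\varepsilon m})$. Hence
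$$\mathbb P\big(M(\varepsilon)\ge e^{\varepsilon m}\big)\le2e^{Cm^\vartheta-\varepsilon m}.$$
The right side is at most $2e^{-\varepsilon m/2}$ once $m\ge(2C/\varepsilon)^{s+1}$. Summing over $m$ gives $\mathbb E\log M(\varepsilon)\le C\varepsilon^{-s}$ for $0<\varepsilon\le1$.

Now chain along maximal packings at the scales $\varepsilon_j=2^{-j}$, $0\le j\le J$. An increment at level $j$ has entries in $\{0,\pm1\}$, and at most $3\varepsilon_jn$ of them are nonzero. The final remainder has at most $\varepsilon_Jn$ nonzero entries. The maximal inequality bounds the expectation in the lemma by
$$\varepsilon_Jn+C\sqrt n\sum_{j=0}^J\varepsilon_j^{(1-s)/2}.$$
Since $s\ge2$, the sum is of the order of its last term. Choose $\varepsilon_J$ of order $n^{-1/(s+1)}$. ∎

**Proof of (a) and (b).** Combine Lemmas 5 and 8. For the average response, note that
$$\sum_iw_iY_i-\bar\mu=(\hat P^w-Q)\tau+\sum_iw_i(Y_i-\tau(Z_i)).$$
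The last sum has second moment at most $W/n$. ∎

For (c), condition on the covariates that were set aside and write $\mathcal G=\hat{\mathcal G}$. This class is convex and symmetric. Each class $\{f(\cdot,x):f\in\mathcal F\}$ has fat-shattering dimension at most $k$ at all scales. By the Mendelson–Vershynin theorem and Dudley's inequality, its Gaussian and Rademacher averages on any $m$ points are at most $Cm^{-1/2}$. By convexity the same holds for $\mathcal G$. Sudakov's inequality then bounds the empirical $L^2$ covering numbers of $\mathcal G$. Thus
$$r_m(\mathcal G)\le Cm^{-1/2},\qquad\log N(\mathcal G,\varepsilon)\le C\varepsilon^{-2}.\tag{6}$$
Define
$$\Psi(\nu)=\sup_{f\in\bar{\mathcal F}\cup\mathcal G,\ g\in\mathcal G}\big\{|(\nu-Q)(fg)|-\tfrac1{32}P_Tg^2\big\}\ \ge0 .$$

**Lemma 9.** *For $m\ge2$, $\mathbb E\Psi(Q_m)\le C(m^{-2/(k+2)}+m^{-1/2}\log m)$.*

*Proof.* Let $\|g\|_m$ be the empirical $L^2$ norm. By (6), the terms with $f\in\mathcal G$ contribute at most $Cm^{-1/2}$. For the other terms, symmetrize and then replace $P_Tg^2$ by $\|g\|_m^2$, which also costs at most $Cm^{-1/2}$. It remains to bound $\mathbb E\sup_g\{2F(g)-\|g\|_m^2/32\}$, where
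$$F(g)=\frac1m\sup_{f\in\mathcal F}\Big|\sum_i\xi_ig(T_i)f(T_i,X_i)\Big|.$$

Condition on the $T_i$ and put $r=m^{-1/(k+2)}$. The function $F$ is a seminorm with $F(g)\le\|g\|_m$. Write the positive and negative parts of a fixed $g$ as integrals of indicators, and apply Lemma 8 to each level set. Since $2\vartheta>1$,
$$\mathbb EF(g)\le Cr\int_0^\infty\min\{1,\|g\|_m^2/u^2\}^{\vartheta}\,du\le Cr\|g\|_m .$$
By the bounded differences inequality, $F(g)-\mathbb EF(g)$ is sub-Gaussian with variance proxy $\|g\|_m^2/m$.

For $0\le j\le J=\lceil\log_2m\rceil$, let $g_j=0$ if $\|g\|_m\le2^{-j}$. Otherwise let $g_j$ be the nearest point to $g$ in a smallest $2^{-j}$-net of $\mathcal G$. The increment $g_j-g_{j-1}$ has norm at most $3\cdot2^{-j}$, and these norms sum to at most $6\|g\|_m$. By (6), there are at most $\exp(C4^j)$ possible increments at level $j$. The expected maximum of $|F-\mathbb EF|$ over them is therefore at most $Cm^{-1/2}$. Also $F(g-g_J)\le1/m$. Summing over the levels gives
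$$\mathbb E\sup_g\{F(g)-Cr\|g\|_m\}\le Cm^{-1/2}\log m .$$
Finally, $2Cr\|g\|_m-\|g\|_m^2/32\le32C^2r^2$. ∎

**Proof of (c).** Let $v$ be the weights from Lemma 4, and put $\zeta=\sup_{g\in\mathcal G}|(\hat P_T-P_T)g^2|$. By (2),
$$\mathrm{disc}(w)\le\mathrm{disc}(v)\le\Psi(\hat P^v)+\Psi(\hat Q)+\zeta/16 .$$
Hence, for all $f\in\bar{\mathcal F}\cup\mathcal G$ and $g\in\mathcal G$,
$$|(\hat P^w-Q)(fg)|\le\Gamma+\tfrac18P_Tg^2,\qquad\Gamma=\Psi(\hat P^v)+2\Psi(\hat Q)+\zeta.\tag{7}$$
Lemmas 4 and 9, together with (6), give $\mathbb E\Gamma\le C(n^{-2/(k+2)}+n^{-1/2}\log n)$.

Let $g^*$ be the curve from Appendix C, and put $g_\pm=(\hat g\pm g^*)/2\in\mathcal G$. Then
$$\mathcal R(\hat g)-\mathcal R(g^*)=4\,Q[g_-(g_+-\tau)],$$
while Step 2 gives $4\sum_iw_ig_-(T_i)(g_+(T_i)-Y_i)\le C/n$. Apply (7) with $g=g_-$, once for $f=g_+$ and once for $f=\tau$. With $E$ as in (4),
$$\mathcal R(\hat g)-\mathcal R(g^*)\le C/n+8\Gamma+P_Tg_-^2+4E .$$
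We have $P_Tg_-^2\le(\mathcal R(\hat g)+\mathcal R(g^*))/2$. Rearrange and take expectations, using $\mathbb E\mathcal R(g^*)\le1/n_0$ and $\mathbb EE\le Cn^{-1/2}$. ∎

## E Proof Of Theorem 4

### The class

Put $s=k+1$, and let $A$ be a set of cells in an $N\times N$ grid. Call a matching of $s$ cells *full* if the $s\times s$ subgrid that it spans lies in $A$. Call a matching inside $A$ *admissible* if it contains no full matching.

Place one copy of each finite pair $(N,A)$ in $\mathbb N^2$, on disjoint sets of rows and columns. For each copy, let $\mathcal F$ contain $-\mathbf 1_A$ and the indicators of all admissible matchings.

We check that $\mathrm{sd}(\mathcal F)\le k$. Suppose that $s\ge2$ points are shattered. At each of them at least two functions lie below the level, and at most one function of $\mathcal F$ is negative. All the levels are therefore positive. The function that lies above all of them shows that the points form an admissible matching in one copy. If this held for every shuffle, all $s^2$ cells of the spanned subgrid would lie in $A$. The matchings would then be full, a contradiction.

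### Proof of (a)

Define $\rho$ by $n\rho^{s+1}=1/(2W)$. Put each cell in $A$ independently with probability $\rho$, and let $Q$ be uniform on the grid. As $N\to\infty$, the sample is a matching with probability tending to one.

On that event, let $B$ be the set of sample cells that belong to a full matching of sample cells. Then
$$\mathbb E|B|\le n^s\rho^{s^2}=n\rho\,(n\rho^{s+1})^{s-1}\le n\rho/(2W).$$
The other sample cells in $A$ form an admissible matching $M$, so $f=(\mathbf 1_A-\mathbf 1_M)/2\in\bar{\mathcal F}$. Whenever $\|w\|_\infty\le W/n$,
$$(Q-\hat P^w)f\ge\tfrac12\big(Q(A)-n/N^2-W|B|/n\big).$$
For large $N$, the expected smallest imbalance is thus at least $\rho/5$. Fix a set $A$ for which it is at least this average. ∎

### Proof of (b)

We hide a sparse set of oversampled cells in $A$. Repeated observations could reveal them, so we match moments at Chebyshev nodes, as is done in [26] for estimating support size.

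*Two priors.* Put
$$J=\lceil\log n\rceil,\qquad N=\lfloor n/J\rfloor,\qquad\rho=(8nJ^2)^{-1/(s+1)},\qquad m=8n\rho J^2=\rho^{-s}.$$
For $0\le i\le J$ define
$$\beta_i=2n/N^2+\sin^2(i\pi/2J),\qquad q_i=\kappa\,\omega_i\beta_0/\beta_i .$$
Here $\omega_0=\omega_J=1$, the other $\omega_i$ equal $2$, and $\kappa\le1$ makes the $q_i$ sum to one. Since $\sin(i\pi/2J)\ge i/J$, we have $\sum_{i\ge1}q_i\le4\beta_0J^2$. We also have
$$\sum_{i=0}^J(-1)^i\omega_i\beta_i^{\,l}=0\qquad(0\le l<J).\tag{8}$$
Indeed, $\beta_i^{\,l}$ is a linear combination of $\cos(ji\pi/J)$ for $0\le j\le l$, and $\sum_{i=0}^{2J-1}(-1)^i\cos(ji\pi/J)=0$ for $0\le j<J$.

Put each cell in $A$ independently with probability $\rho$. Give each cell of $A$ an independent type $i$, with probability $q_i$, and the intensity $\beta_i$. Cells outside $A$ have intensity $\beta_0$. Let $P_{T,X}$ be proportional to the intensities.

Set $\gamma=1/(1+2(s+1)J)$. Under the prior labelled $\pm$, the outcome is $Y=\tau^\pm(Z)$. The function $\tau^\pm$ equals $\pm\gamma(-1)^i$ on cells of type $i$ and vanishes outside $A$.

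*The priors lie in the model with high probability.* Let $\Sigma$ be the set of cells of nonzero type. Each cell belongs to $\Sigma$ with probability at most $m/N^2$. The following events have probability tending to one.

1. $|A|\ge\rho N^2/2$. This follows from Chebyshev's inequality.
2. Each row and each column contains at most $s+1$ cells of $\Sigma$. The probability of failure is at most $2N(m/N)^{s+2}\to0$.
3. No matching inside $\Sigma$ contains $J$ full matchings that share one cell and are otherwise disjoint. The subgrids spanned by such matchings meet only in the shared cell. Hence the probability of failure is at most $N^2(m^{s-1}\rho^{s^2-s})^J/J!=N^2/J!\to0$.

Assume these events. By event 2 and König's edge-coloring theorem, $\Sigma$ splits into $s+1$ matchings. Color each of them greedily with $J$ colors, never completing a full matching of one color. Event 3 ensures that a color is always available. So $\Sigma$ splits into at most $(s+1)J$ admissible matchings, and
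$$\tau^\pm=\pm\gamma\big(\mathbf 1_A-2\cdot\mathbf 1_{\{\text{odd type}\}}\big)\in\bar{\mathcal F}.$$

Each row and each column has total intensity between $2n/N$ and $2n/N+s+1$. Since $n/N\to\infty$, all marginal probabilities equal $(1+o(1))/N$, and every cell has probability at least $(1-o(1))/N^2$. Overlap therefore holds for large $n$.

Finally, $|\Sigma|\le(s+1)N=o(\rho N^2)$. Hence $\bar\mu$ and the unweighted average of $\mu$ over the rows both have the sign of the prior, and both have absolute value at least $\gamma\rho/3$.

*The priors cannot be distinguished.* Reveal $A$. First suppose that each cell is observed a Poisson number of times, with mean equal to its intensity. The cells are then independent under either prior. For a cell of $A$, the probability of no observation is the same under both priors. The probabilities of $j\ge1$ observations with a given outcome differ by
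$$\kappa\beta_0\Big|\sum_{i=0}^J(-1)^i\omega_i\,e^{-\beta_i}\beta_i^{\,j-1}/j!\Big| .$$
Expand the exponential. By (8), all powers of $\beta_i$ below $J$ cancel. Using $\beta_i\le2$ and summing over $j$ and over the cells, the total variation distance is at most
$$N^2\beta_0\cdot2J\sum_{l>J}\frac{4^l}{l!}=4nJ\sum_{l>J}\frac{4^l}{l!}\longrightarrow0 .$$

The total intensity is always at least $2n$. With probability $1-o(1)$ there are thus at least $n$ observations, and $n$ of them chosen in random order are i.i.d. from $P$. The two laws of a sample of size $n$ are therefore also at distance $o(1)$.

*Conclusion.* Every rule for guessing the sign errs with probability at least $1/2-o(1)$ under some $P\in\mathcal P(\mathcal F)$ that satisfies events 1–3. We apply this to three rules.

- If $\hat m$ has the wrong sign, then $|\hat m-\bar\mu|\ge\gamma\rho/3$.
- If the wrong constant in $\{-1,+1\}$ is selected, the excess risk is $4|\bar\mu|\ge4\gamma\rho/3$.
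- If the average of $\hat\mu$ over the rows has the wrong sign, then $\mathcal R(\hat\mu)\ge(1-o(1))(\gamma\rho/3)^2$.

Since $s\ge2$, we have $\gamma\rho\ge c\,n^{-1/(k+2)}/\log^2n$. This proves all three bounds. ∎
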